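\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,noline,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Rs}{R^\star}
\DeclareMathOperator{\gft}{GFT}

\title{A Short Proof of the Regret Regimes of Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In repeated bilateral trade, a learner offers a price to each of $T$ seller/buyer pairs and competes with the best fixed price. Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi (2021) determined the regret regimes of this problem. Their proof uses VC theory, bandit algorithms, and chains of reductions to partial monitoring.

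We give a short, self-contained proof of their whole characterization, with no logarithmic factors and with constants at least as good. The minimax regret is:
\begin{itemize}
\item $\Theta(\sqrt T)$ under full feedback and i.i.d.\ valuations;
\item $\Theta(T^{2/3})$ under realistic feedback, if seller and buyer are independent and have bounded densities;
\item $\Theta(T)$ under realistic feedback, if either of these two assumptions is removed;
\item $\Theta(T)$ against an adversary.
\end{itemize}
The proof writes the gain from trade as a difference of two monotone functions of the price, replaces confidence bounds by a pathwise count, and derives three lower bounds from one inequality. It imports only Hoeffding's lemma and Ville's inequality.
\end{abstract}

\section{Introduction}

A seller who values a good at $s\in[0,1]$ and a buyer who values it at $b\in[0,1]$ both accept a price $p$ when $s\le p\le b$. The resulting increase in welfare is the \emph{gain from trade}
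\[
\gft(p,s,b):=(b-s)\,\I\{s\le p\le b\}.
\]
Cesa-Bianchi et al.~\cite{C21} asked how much gain is lost over $T$ rounds when the price has to be learned. The answer depends on how the valuations are generated. It also depends on whether the learner sees them after each round (\emph{full feedback}) or sees only who accepted (\emph{realistic feedback}). The purpose of this paper is to prove their answer by simpler means.

\subsection{Overview of the Results}

The characterization consists of the seven bounds in Table~\ref{tab}, and we prove each for every $T\ge1$. The remaining combinations of feedback and environment follow, because full feedback determines realistic feedback and the regret never exceeds $T$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|c|}
\hline
\textbf{Feedback}&\textbf{Environment}&\textbf{Bound in \cite{C21}}&\textbf{Bound here}&\textbf{Theorem}\\\hline
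Full&iid&$\le 90\sqrt{T\log T}$&$\le12\sqrt T$&\ref{t:full-up}\\
Full&iv+bd, $M\ge4$&$\ge\sqrt T/160$&$\ge\sqrt T/125$&\ref{t:full-low}\\\hline
Realistic&iv+bd&$O(M^{1/3}T^{2/3}\log(MT))$&$\le12M^{1/3}T^{2/3}$&\ref{t:real-up}\\
Realistic&iv+bd, $M\ge24$&$\ge\frac{11}{672}T^{2/3}$&$\ge\frac{12}{700}T^{2/3}$&\ref{t:real-low}\\
Realistic&bd, $M\ge64/3$&$\ge T/24$&$\ge T/24$&\ref{t:bd}\\
Realistic&iv&$\ge T/8$&$\ge T/8$&\ref{t:iv}\\\hline
Full&adv&$\ge T/4$&$\ge T/4$&\ref{t:adv}\\\hline
\end{tabular}
\caption{Bounds on the minimax regret. Here (iv) stands for independent valuations and (bd) for a density bounded by $M$.}
\label{tab}
\end{table}

In \cite{C21}, $M$ bounds the joint density in some places and the marginal densities in others. We cover both readings: our lower bounds respect the joint bound, which implies the marginal ones, and our upper bound uses only the seller's marginal.

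\subsection{Technical Challenges}

\paragraph{Full feedback.}
The expected gain must be estimated at all prices at once, from correlated valuations. This is treated as a two-dimensional problem in \cite{C21}, through the VC dimension of rectangles, and in the journal version \cite{C24}, through a bivariate DKW inequality. It is in fact one-dimensional. As the price rises, a pair enters the market at $s$ and leaves at $b$, so the gain is a difference of two weighted distribution functions (Lemma~\ref{l:dec}). The same identity bounds the discretization error and locates the best prices in our hard instances.

\paragraph{Realistic feedback.}
We keep the scouting phase of \cite{C21}, which turns the problem into a bandit problem. Earlier proofs then quote a bandit regret bound. Instead, we give every arm the same head start in total reward and play greedily. Looking at the last pull of each arm gives the optimal rate in a few lines, with no confidence intervals, gaps, or union bounds (Lemma~\ref{l:head}).

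\paragraph{Lower bound techniques.}
The longest part of \cite{C21,C24} proves the three lower bounds with bounded densities. It develops a theory of sequential games, an Embedding Lemma, and a Simulation Lemma, and then follows three chains of reductions, two of which end in quoted lower bounds. We replace all of this by one inequality (Lemma~\ref{l:two}). To apply it, one compares the regret of a single price with the information in a single observation.

\subsection{Further Related Work}

Rates without logarithms first appeared in \cite{C24}, with a constant of about $10^6$ in the full-feedback upper bound. That paper also states the larger constant $1/(8\sqrt{2\pi})$ in the $\sqrt T$ lower bound, which we do not claim. Chen et al.~\cite{CJLZ} adapt its hard instances to weaker notions of budget balance. Bachoc et al.~\cite{BCC} prove a $T^{2/3}$ lower bound for a wider family of objectives by a Kullback--Leibler argument, with constant $1/12800$ for $T\ge32$.

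From \cite{C21} we take Follow the Best Price, the scouting reduction with identity~\eqref{e:scout}, the idea of hard instances with two peaks, and the instances in Theorems~\ref{t:bd} and~\ref{t:iv}. The proofs of Theorems~\ref{t:iv} and~\ref{t:adv} were already short and are included for completeness. They use the random shift and the randomized Cantor construction of Azar et al.~\cite{AFF}.

Lemma~\ref{l:line} and the symmetrization in Lemma~\ref{l:unif} are classical; see \cite{HRMS} for the former. Bandit indices with a bonus inversely proportional to the number of pulls were studied by Cowan and Katehakis~\cite{CK} and by Simchi-Levi et al.~\cite{SZZ}, who obtain regret $O(\sqrt{KT\log T})$; see also \cite{ZLW} on greedy rules. We do not know a reference for the analysis in Lemma~\ref{l:head}. Lemma~\ref{l:two} is a form of Le Cam's two-point method. It combines the bound on the variation of a posterior martingale, due to Aumann and Maschler~\cite{AM}, with the idea from dynamic pricing that information is paid for in regret~\cite{KL,BR}.

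\section{The Bilateral Trade Learning Protocol}

In round $t$, the learner posts $P_t\in[0,1]$, earns $\gft(P_t,S_t,B_t)$, and observes only a feedback $Z_t$. A strategy computes $P_t$ measurably from $Z_1,\dots,Z_{t-1}$ and a random seed that is independent of the valuations. Its regret is
\[
R_T:=\sup_{p\in[0,1]}\E\sum_{t=1}^T\bigl(\gft(p,S_t,B_t)-\gft(P_t,S_t,B_t)\bigr).
\]
The minimax regret $\Rs_T$ is the infimum over strategies of the supremum of $R_T$ over the allowed environments.

\subsection{Feedback and Environment}

\begin{description}
\item[Full feedback:] $Z_t=(S_t,B_t)$.
\item[Realistic feedback:] $Z_t=(\I\{S_t\le P_t\},\I\{P_t\le B_t\})$.
\item[Stochastic (iid):] the pairs are independent copies of some $(S,B)\in[0,1]^2$. Under \textbf{(iv)}, $S$ and $B$ are also independent. Under \textbf{(bd)}, they have a joint density bounded by $M\ge1$.
\item[Adversarial (adv):] the pairs form any fixed sequence in $[0,1]^2$.
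\end{description}
In the stochastic case, let $g(p):=\E\gft(p,S,B)$ and $r(p):=\sup g-g(p)$. Since $P_t$ is independent of $(S_t,B_t)$, we have $R_T=\sum_t\E\,r(P_t)$.

\subsection{Two Basic Facts}

\begin{lemma}[Decomposition]\label{l:dec}
Let $W:=(B-S)^+$. Then
\begin{equation}\label{e:dec}
\gft(p,S,B)=W\,\I\{S\le p\}-W\,\I\{B<p\}.
\end{equation}
Hence, for $q\le p$,
\begin{equation}\label{e:inc}
g(p)-g(q)=\E\bigl[W\I\{q<S\le p\}\bigr]-\E\bigl[W\I\{q\le B<p\}\bigr].
\end{equation}
If $S,B$ are independent with densities $f_S,f_B$, then $g$ is absolutely continuous and, almost everywhere,
\begin{equation}\label{e:der}
g'(p)=f_S(p)\,\E(B-p)^+-f_B(p)\,\E(p-S)^+.
\end{equation}
\end{lemma}
\begin{proof}
If $S>B$, both sides of \eqref{e:dec} vanish. Otherwise $B<p$ implies $S\le p$, so the two indicators differ exactly when $S\le p\le B$. Taking expectations gives \eqref{e:inc}. For \eqref{e:der}, condition the first term of \eqref{e:inc} on $S$ and the second on $B$.
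\end{proof}

Thus $g$ can rise only where there are sellers, and fall only where there are buyers.

We use two textbook results. \emph{Hoeffding's lemma}~\cite{H}: if $\xi$ is centered and takes values in an interval of length $1$, then $\E e^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$. \emph{Ville's inequality}~\cite{V}: a nonnegative supermartingale that starts at $1$ ever exceeds $z>0$ with probability at most $1/z$.

\begin{lemma}[Line crossing]\label{l:line}
Let $Q_0=0,Q_1,Q_2,\dots$ be the partial sums of independent centered variables, each with values in an interval of length $1$. For all $h>0$ and $n\ge1$,
\[
\E\sup_{k\ge1}\frac{(Q_k-h)^+}{k}\le\frac1{8h}
\qquad\text{and}\qquad
\E\max_{0\le k\le n}Q_k\le\sqrt{n/2}.
\]
\end{lemma}
\begin{proof}
For $y>0$, Hoeffding's lemma shows that $e^{8y(Q_k-yk)}$ is a supermartingale. By Ville's inequality,
\[
\P[\exists k:\ Q_k>h+yk]\le e^{-8hy}.
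\]
Integrating over $y$ gives the first bound. Integrating over $h$ gives $\E\max_{k\le n}Q_k\le ny+1/(8y)$; take $y=1/\sqrt{8n}$.
\end{proof}

\section{Full-Feedback Stochastic (iid) Setting}

We first show that following the leader has regret $O(\sqrt T)$ for every joint distribution. We then prove the matching lower bound, with a lemma that is used twice more in Section~\ref{s:real}.

\subsection{Follow the Best Price (FBP)}

FBP starts from any price and then posts a maximizer $P_{t+1}$ of $\widehat g_t(p):=\frac1t\sum_{i\le t}\gft(p,S_i,B_i)$, with ties broken measurably. By \eqref{e:dec}, the maximum is attained at one of $S_1,\dots,S_t$.

\begin{lemma}\label{l:unif}
Let $(X_i,W_i)_{i\le n}$ be i.i.d.\ in $\mathbb R\times[0,1]$. Put $\widehat A(p):=\frac1n\sum_iW_i\I\{X_i\le p\}$ and $A(p):=\E\widehat A(p)$. Then $\sup_{\mathbb R}(\widehat A-A)$ and $\sup_{\mathbb R}(A-\widehat A)$ are nonnegative, and each has expectation at most $3/\sqrt n$. The same holds with $X_i<p$ or $X_i>p$ in place of $X_i\le p$.
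\end{lemma}
\begin{proof}
The suprema are nonnegative because $\widehat A$ and $A$ both tend to $0$ at one end of the line. They are measurable because $p$ may be restricted to the rationals. Let $\widehat A'$ come from an independent sample, and let $\sigma_i$ be independent fair signs. By Jensen's inequality, either expectation is at most $\E\sup(\widehat A-\widehat A')$. Swapping the $i$th points of the two samples whenever $\sigma_i=-1$ preserves their law, so
\[
\E\sup(\widehat A-\widehat A')\le\frac2n\,\E\sup_p\sum_i\sigma_iW_i\I\{X_i\le p\}.
\]
Condition on the sample and sort it by $X_i$ (in reverse for $X_i>p$). Each sum on the right is twice a partial sum of the variables $\sigma_iW_i/2$. By Lemma~\ref{l:line}, the right side is at most $\frac4n\sqrt{n/2}<3/\sqrt n$.
\end{proof}

\begin{theorem}\label{t:full-up}
Under full feedback and (iid), FBP satisfies $R_T\le12\sqrt T$.
\end{theorem}
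\begin{proof}
For every $p$,
\[
g(p)=\E\,\widehat g_t(p)\le\E\,\widehat g_t(P_{t+1})\le\E\,g(P_{t+1})+\E\sup(\widehat g_t-g).
\]
Applying Lemma~\ref{l:unif} to each term of \eqref{e:dec} gives $\E\sup(\widehat g_t-g)\le6/\sqrt t$. Hence $R_T\le1+\sum_{t<T}6/\sqrt t\le12\sqrt T$.
\end{proof}

\subsection{\texorpdfstring{$\sqrt T$}{sqrt(T)} Lower Bound (iv+bd)}

Let $\cD_+,\cD_-$ be two laws of $(S,B)$ and let $\cD_0$ be their average. We write $g_\pm,g_0$ and $r_\pm,r_0$ accordingly. Fix either feedback model, and let $\nu_p$ be the law of the feedback at price $p$ under $\cD_0$. Under $\cD_\pm$ this feedback has density $1\pm\ell_p$ with respect to $\nu_p$, for some $\ell_p$ with $|\ell_p|\le1$. We measure the information at price $p$ by the chi-square divergence
\[
\chi(p):=\int\ell_p^2\,d\nu_p.
\]

\begin{lemma}[Two points]\label{l:two}
Let $a,c>0$, and suppose that $r_+(p)+r_-(p)\ge a+c\,\chi(p)$ for all $p$. Then every strategy satisfies, under $\cD_+$ or under $\cD_-$,
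\[
R_T\ge\frac{aT}2\Bigl(1-\frac{aT}c\Bigr).
\]
\end{lemma}
\begin{proof}
Draw a fair sign $\sigma$ and run the strategy against $\cD_\sigma$. Let $\cF_t$ be generated by the seed and $Z_1,\dots,Z_t$. The posterior mean $\theta_t:=\E[\sigma\mid\cF_t]$ is a martingale with $\theta_0=0$. Put $v:=(\E\theta_T^2)^{1/2}$, so that $\E|\theta_t|\le v$ for all $t\le T$.

Condition on $\cF_{t-1}$ and abbreviate $\theta=\theta_{t-1}$, $\ell=\ell_{P_t}$, $\nu=\nu_{P_t}$. Then $Z_t$ has density $1+\theta\ell$ with respect to $\nu$, and Bayes' rule gives $\theta_t=(\theta+\ell(Z_t))/(1+\theta\ell(Z_t))$. If $|\theta|<1$, it follows that
\[
\E\bigl[(\theta_t-\theta)^2\mid\cF_{t-1}\bigr]
=(1-\theta^2)^2\int\frac{\ell^2}{1+\theta\ell}\,d\nu
\le\frac{(1-\theta^2)^2}{1-|\theta|}\,\chi(P_t)
\le4(1-|\theta|)\,\chi(P_t).
\]
If $|\theta|=1$, the first and last expressions are both zero. Martingale increments are orthogonal, so
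\[
v^2\le4\sum_{t=1}^T\E\bigl[(1-|\theta_{t-1}|)\chi(P_t)\bigr].
\]
Given $\cF_{t-1}$, each sign has probability at least $(1-|\theta_{t-1}|)/2$. The average of the two regrets is therefore
\[
\sum_{t=1}^T\E\,r_\sigma(P_t)
\ge\sum_{t=1}^T\E\Bigl[\frac{1-|\theta_{t-1}|}2\bigl(a+c\,\chi(P_t)\bigr)\Bigr]
\ge\frac{aT}2(1-v)+\frac{cv^2}8.
\]
The right side is smallest at $v=2aT/c$, where it equals the stated bound.
\end{proof}

We always check the hypothesis in the same way. Suppose that $p_1$ and $p_2$ both maximize $g_0$, and put $\Delta:=g_+(p_1)-g_+(p_2)$. Since $g_++g_-=2g_0$,
\begin{equation}\label{e:tie}
r_+(p)+r_-(p)\ge g_+(p_1)+g_-(p_2)-2g_0(p)=\Delta+2r_0(p).
\end{equation}
To describe the instances, cut $[0,1]$ into $d$ equal \emph{cells}, numbered $1,\dots,d$. With probability $\pi_{ij}$, draw $(S,B)$ uniformly from the product of cells $i$ and $j$. The joint density is then at most $d^2\max\pi_{ij}$, and
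\begin{equation}\label{e:cell}
g(k/d)=\frac1d\sum_{i\le k<j}(j-i)\,\pi_{ij}.
\end{equation}

\begin{theorem}\label{t:full-low}
Under full feedback and (iv+bd) with $M\ge4$, we have $\Rs_T\ge\sqrt T/125$.
\end{theorem}
\begin{proof}
Let $d=4$ and $\e=1/(2\sqrt T)$. Under $\cD_\pm$, the valuations are independent with cell probabilities
\[
S:\ \tfrac15(2\pm2\e,\ 0,\ 2\mp2\e,\ 1),\qquad B:\ \tfrac15(1,\ 2,\ 0,\ 2).
\]
The joint density is at most $16\cdot\frac35\cdot\frac25<4$. We have $|\ell_p|=\e$ when $S$ lies in cell $1$ or $3$, and $\ell_p=0$ otherwise. Thus $\chi\equiv4\e^2/5$.

By \eqref{e:der}, $g_0'\ge\frac85\cdot\frac15-\frac45\cdot\frac14>0$ on cell $1$, and $g_0'\le0$ on cell $2$. Also $g_0(p)=g_0(1-p)$, because $\cD_0$ is invariant under $(s,b)\mapsto(1-b,1-s)$. So $1/4$ and $3/4$ both maximize $g_0$. By \eqref{e:cell} applied to $\cD_+$, we get $\Delta=(\pi_{12}-\pi_{34})/4=2\e/25$.

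By \eqref{e:tie}, Lemma~\ref{l:two} applies with $a=\e/25$ and $c=1/(20\e)$. It gives $\Rs_T\ge\frac{\sqrt T}{100}(1-\frac15)$.
\end{proof}

\section{Realistic-Feedback Stochastic (iid) Setting}\label{s:real}

We prove matching bounds under (iv+bd), and then show that neither assumption suffices alone.

\subsection{Scouting Bandits with a Head Start}

In a $K$-armed bandit, each pull returns an independent reward in $[0,1]$ whose law depends only on the arm. Given $h>0$, the \emph{head-start rule} pulls an arm with the largest index
\[
\frac{h+\text{total reward from the arm so far}}{\text{number of pulls of the arm so far}},
\qquad\text{where }h/0=\infty.
\]

\begin{lemma}[Head start]\label{l:head}
Let $\mu$ be the largest mean reward and let $h=\sqrt{T/(8K)}$. In $\tau\le T$ rounds, the head-start rule earns at least $\tau\mu-K-\sqrt{KT/2}$ in expectation.
\end{lemma}
\begin{proof}
Draw the successive rewards $X_1,X_2,\dots$ of a best arm in advance, and put $Q_k:=\sum_{i\le k}(\mu-X_i)$. After $k$ pulls, this arm has index $\mu-(Q_k-h)/k$. Its index therefore never falls below
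\[
L:=\mu-\sup_{k\ge1}\frac{(Q_k-h)^+}k\in[0,1].
\]
So every arm has index at least $L$ whenever it is pulled. If an arm is pulled $N\ge2$ times in all, its index just before the last pull shows that it pays at least $(N-1)L-h$ in total. This also holds for $N\le1$, when the bound is negative. Summing over the arms, the total reward is at least $\tau L-K(1+h)$. Finally, $\E L\ge\mu-1/(8h)$ by Lemma~\ref{l:line}, and $Kh+T/(8h)=\sqrt{KT/2}$.
\end{proof}

To turn trade into a bandit problem, note that $\gft(p,s,b)=\I\{s\le p\}(b-p)^++\I\{p\le b\}(p-s)^+$. Let $U$ be uniform on $[0,1]$ and independent of $(S,B)$. Under (iv), taking expectations gives
\begin{equation}\label{e:scout}
g(p)=\P[S\le p]\,J(p)+\P[p\le B]\,I(p),
\end{equation}
where $I(p):=\P[S\le U\le p]$ and $J(p):=\P[p<U\le B]$. Algorithm~\ref{alg} estimates $I$ and $J$ from random prices and leaves the other two factors to the bandit rule.

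\begin{algorithm}[ht]
\DontPrintSemicolon
$n\gets\lceil T^{2/3}\rceil$, \ $K\gets\lceil M^{2/3}T^{1/3}\rceil$\;
in rounds $1,\dots,n$, post independent uniform prices $U_1,\dots,U_n$\;
$\widehat I(p)\gets\frac1n\sum_{t\le n}\I\{S_t\le U_t\}\I\{U_t\le p\}$, \ $\widehat J(p)\gets\frac1n\sum_{t\le n}\I\{U_t\le B_t\}\I\{U_t>p\}$\;
\For{$t=n+1,\dots,T$}{
post the price $P_t\in\{0,\frac1K,\dots,\frac{K-1}K\}$ chosen by the rule of Lemma~\ref{l:head}\;
give the rule the reward $\I\{S_t\le P_t\}\widehat J(P_t)+\I\{P_t\le B_t\}\widehat I(P_t)$\;
}
\caption{Scouting Bandits with a head start}
\label{alg}
\end{algorithm}

\begin{theorem}\label{t:real-up}
Under realistic feedback and (iv), if $S$ has a density bounded by $M$, then Algorithm~\ref{alg} satisfies $R_T\le12M^{1/3}T^{2/3}$.
\end{theorem}
\begin{proof}
Given the first $n$ rounds, the rule faces a $K$-armed bandit. The rewards lie in $[0,1]$ because $\widehat I+\widehat J\le1$. Their means $\widehat g(p)$ are given by \eqref{e:scout} with $\widehat I,\widehat J$ in place of $I,J$. Hence $\E\,\widehat g(p)=g(p)$ and, by Lemma~\ref{l:unif},
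\[
\E\sup(\widehat g-g)\le\E\sup(\widehat I-I)+\E\sup(\widehat J-J)\le6/\sqrt n.
\]
Fix $p$, and let $q$ be the largest grid price with $q\le p$. By \eqref{e:inc}, $g(p)-g(q)\le\P[q<S\le p]\le M/K$. So, for $t>n$,
\[
g(p)-\E\,g(P_t)\le\frac MK+\E\bigl[\widehat g(q)-\widehat g(P_t)\bigr]+\frac6{\sqrt n}.
\]
By Lemma~\ref{l:head}, the middle terms sum to at most $\cR:=K+\sqrt{KT/2}$. Thus
\begin{equation}\label{e:gen}
R_T\le n+\frac{MT}K+\cR+\frac{6T}{\sqrt n}.
\end{equation}
If $M\le T$, the four terms are at most $2$, $1$, $3$, and $6$ times $M^{1/3}T^{2/3}$. If $M>T$, use $R_T\le T$.
\end{proof}

Inequality \eqref{e:gen} holds for any $n$ and $K$, and for any bandit algorithm with regret at most $\cR$. With $n=\lceil\e^{-2}\rceil$ and $K=\lceil M^{2/3}/\e\rceil$, it also gives the black-box bound of \cite{C21}, without its logarithm.

\subsection{\texorpdfstring{$T^{2/3}$}{T\^{}(2/3)} Lower Bound Under Realistic Feedback (iv+bd)}

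In this subsection and the next, $d=8$, the seller lies in cells $1,3,5$, and the buyer lies in cells $4,6,8$. By \eqref{e:inc}, $g$ is nondecreasing on $[0,\frac38]$ and $[\frac12,\frac58]$, and nonincreasing on $[\frac38,\frac12]$ and $[\frac58,1]$. Its maximum is thus at $3/8$ or $5/8$. By \eqref{e:cell},
\begin{equation}\label{e:gap}
g(3/8)-g(5/8)=\tfrac18\,(3\pi_{14}+\pi_{34}-\pi_{56}-3\pi_{58}).
\end{equation}
Moving sellers between cells $1$ and $3$ can change which peak is higher. Only prices below both peaks can detect such a move.

\begin{theorem}\label{t:real-low}
Under realistic feedback and (iv+bd) with $M\ge20$, we have $\Rs_T\ge\frac3{175}T^{2/3}$.
\end{theorem}
\begin{proof}
Let $\e=T^{-1/3}$. Under $\cD_\pm$, the seller lies in cells $1,3,5$ with probabilities $\frac1{10}(3\pm3\e,\ 3\mp3\e,\ 4)$. Independently, the buyer lies in cells $4$ and $8$ with probability $\frac12$ each. The joint density is at most $64\cdot\frac35\cdot\frac12<20$. By \eqref{e:gap}, both peaks maximize $g_0$, and $\Delta=3\e/80$.

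Let $F$ be the seller's distribution function under $\cD_0$. Under $\cD_\pm$ it is $F\pm\e m$, where
\[
m:=\bigl(\min\{F,\tfrac35-F\}\bigr)^+\le\tfrac3{10}.
\]
The buyer's bit is independent of the seller's and has the same law under $\cD_+$ and $\cD_-$. So $\chi(p)=0$ if $m(p)=0$. If $m(p)>0$, then $m\le F\le1-m$ at $p$, and
\[
\chi(p)=\frac{\e^2m(p)^2}{F(p)(1-F(p))}\le\frac{\e^2m(p)}{1-m(p)}\le\frac{10}7\,\e^2m(p).
\]
In that case also $p<3/8$. On $[0,\frac38]$, \eqref{e:der} gives $g_0'\ge(\E B-\frac38)F'=\frac5{16}F'$, so
\[
r_0(p)\ge\tfrac5{16}\bigl(\tfrac35-F(p)\bigr)\ge\tfrac5{16}\,m(p).
\]
Hence $2r_0\ge\frac7{16\e^2}\chi$ at every price. By \eqref{e:tie}, Lemma~\ref{l:two} applies with $a=3\e/80$ and $c=7/(16\e^2)$. It gives $\Rs_T\ge\frac3{160}(1-\frac3{35})T^{2/3}=\frac3{175}T^{2/3}$.
\end{proof}

\subsection{Linear Lower Bound Under Realistic Feedback (bd)}

Without independence, we can change the higher peak while keeping both marginals fixed.

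\begin{theorem}\label{t:bd}
Under realistic feedback and (bd) with $M\ge64/3$, we have $\Rs_T\ge T/24$.
\end{theorem}
\begin{proof}
Let $\pi_{14}=\pi_{38}=\pi_{56}=\frac13$ under $\cD_+$, and $\pi_{16}=\pi_{34}=\pi_{58}=\frac13$ under $\cD_-$. Both densities are at most $64/3$. Since $S\le B$, the feedback at $p$ is $(0,1)$ with probability $\P[S>p]$, is $(1,0)$ with probability $\P[B<p]$, and is $(1,1)$ otherwise. The two laws have the same marginals, so $\chi\equiv0$.

The difference \eqref{e:gap} equals $\pm1/12$ under $\cD_\pm$. So both peaks maximize $g_0$, and $\Delta=1/12$. By \eqref{e:tie}, Lemma~\ref{l:two} applies with $a=1/12$ and any $c$. Let $c\to\infty$.
\end{proof}

\subsection{Linear Lower Bound Under Realistic Feedback (iv)}

Without a density bound, the only good price may be a single point, which finitely many bits cannot locate.

\begin{theorem}\label{t:iv}
Under realistic feedback and (iv), we have $\Rs_T\ge T/8$.
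\end{theorem}
\begin{proof}
Fix $\delta\in(0,\frac12)$ and draw $x$ uniformly from $[\frac12-\delta,\frac12+\delta]$. Given $x$, let $S$ and $B$ be independent and uniform on $\{0,x\}$ and $\{x,1\}$. The price $x$ makes every pair trade. Any other price misses the pair $(0,x)$ or the pair $(x,1)$, and so has $r(p)\ge(\frac12-\delta)/4$.

Given its seed, a strategy can post only finitely many prices in $T$ rounds, at most one for each feedback history. This finite set is independent of $x$, so almost surely it omits $x$. The regret averaged over $x$ is therefore at least $T(\frac12-\delta)/4$. Let $\delta\to0$.
\end{proof}

\section{Adversarial Setting: Linear Lower Bound Under Full Feedback}

An adversary can hide the good price even under full feedback, by revealing one digit of it per round.

\begin{theorem}\label{t:adv}
Under full feedback and (adv), we have $\Rs_T\ge T/4$.
\end{theorem}
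\begin{proof}
Fix $\delta\in(0,\frac12)$ and draw independent fair signs $\sigma_1,\sigma_2,\dots$. Put $\delta_t:=\delta3^{-t}$ and $x_t:=\frac12+2\sum_{k<t}\sigma_k\delta_k$, and let
\[
[S_t,B_t]:=\begin{cases}[0,\ x_t-\delta_t]&\text{if }\sigma_t=-1,\\ [x_t+\delta_t,\ 1]&\text{if }\sigma_t=+1.\end{cases}
\]
Every $[S_t,B_t]$ has length at least $\frac12-\delta$. It also contains $x:=\lim_tx_t$, because $\sigma_t(x-x_t)\ge2\delta_t-2\sum_{k>t}\delta_k=\delta_t$.

The two candidate intervals in round $t$ are disjoint, and $\sigma_t$ is independent of $(P_t,x_t)$. So $P_t$ misses $[S_t,B_t]$ with probability at least $\frac12$. Comparing with the price $x$, the regret averaged over the signs is at least $T(\frac12-\delta)/2$. Some fixed sequence therefore has at least this regret. Let $\delta\to0$.
\end{proof}

\section{Conclusions}

Both upper bounds rest on one line-crossing inequality. The three lower bounds with bounded densities are three cases of Lemma~\ref{l:two}: the rate is $\sqrt T$ when information is free, $T^{2/3}$ when it costs regret, and $T$ when there is none. Lemmas~\ref{l:two} and~\ref{l:head} use nothing specific to trade, and may also shorten the analysis of other pricing problems.

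\end{document}
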